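# Warning Schedules for Dynamic Appointments Are Almost Linearly Hard to Approximate

Claude

*Autonomous unpublished manuscript*

*Abstract*— **This paper studies the complexity of the dynamic appointment scheme of Cheng, Chandrasekher and Walrand, in which each customer is notified during a designated earlier job and arrives a fixed lead time later. Static appointments can be optimized by convex programming, and we show that nothing comparable is possible for this scheme. Fix any positive waiting and idle cost rates, and let the lead time be part of the input. Unless P = NP, no polynomial-time algorithm approximates the best warning schedule for $n$ jobs within $n^{1-\varepsilon}$, even when the durations are independent and each takes at most two values. Under the Exponential Time Hypothesis, the factor rises to $n/\log^{11}n$. This is tight up to the logarithmic factor, since a newsvendor rule achieves $O(n)$ for independent, finitely supported durations. It is also NP-hard to tell whether the best warning schedule is $n^{1/2-\varepsilon}$ times cheaper or $n^{1/2-\varepsilon}$ times costlier than the best static schedule. For dependent durations, the $n^{1-\varepsilon}$ bound holds even when the designated jobs are prescribed.**

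## I. Introduction

An agent who fixes all appointments in advance cannot react when a job runs long. Cheng, Chandrasekher and Walrand [3] proposed tying each customer's notification to the progress of an earlier job. Their scheduler makes two decisions: a *K-mapping*, which names that job, and a *warning time*, which says how far into the job the notification is sent. They prove that stochastic gradient descent (SGD) finds optimal static appointments. In the dynamic case they either enumerate exponentially many K-mappings or choose one heuristically, and they run SGD on a nonconvex function of the warning times. We ask how good a guarantee any efficient algorithm can have for the dynamic problem.

### A. Our Contribution

Throughout, the cost rates are fixed, the waiting and idle rates are positive, the job order is given, and the lead time is part of the input. We obtain three results.

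1) **The approximation threshold.** For independent, finitely supported durations, a factor $O(n)$ is achievable (Theorem 1). A factor $n^{1-\varepsilon}$ is not achievable unless P = NP, and $n/\log^{11}n$ is not achievable under the Exponential Time Hypothesis (ETH) (Theorem 2). The lower bounds hold even if the algorithm may give static appointments to any customers it likes.

2) **Static versus dynamic.** Theorem 2 of [3] shows that warnings do at least as well as static appointments for independent durations, short lead times and no overtime cost. That paper asks what happens for other lead times. We show that deciding which scheme is cheaper is then NP-hard, even if one is promised to win by a factor $n^{1/2-\varepsilon}$ (Theorem 3).

3) **Prescribed K-mappings.** For dependent durations, optimizing the warning times alone is hard to approximate within $n^{1-\varepsilon}$ (Theorem 4).

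These are worst-case results. Our instances contain many very short jobs, and their lead times span many jobs. The lower bounds concern warning schedules and their mixtures with static appointments, not arbitrary adaptive policies.

### B. Related Work

With a fixed order and the cost function used here, static scheduling is convex [3]. Begen and Queyranne [2] give a polynomial-time algorithm for independent integer durations, with running time polynomial in the largest duration. The hardness results we know for this cost function concern the choice of the order; see Mancilla and Storer [8]. Mahes, Mandjes, Boon and Taylor [7] use dynamic programming for a different adaptive model, in which the next appointment is set at each arrival. We know of no earlier hardness result for warning schedules.

Several ingredients below have precedents. Bounding the cost by a sum of newsvendor problems is the idea behind Theorem 2 of [3], and we use a truncated version of it. Difference constraints with disjunctions were studied by Dechter, Meiri and Pearl [4], who proved NP-hardness for general constraint graphs. Related constraints arise in coordinating robots along given paths [1]. A single lead time only lets us compare neighboring, nondecreasing quantities, so we need a separate reduction. Its encoding of vertex cover, with one bit per edge, is the one that relates vertex cover to minimum satisfiability [9].

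### C. Paper Organization

Section II defines the problem and proves the upper bound. Section III proves the lower bounds for independent durations. Section IV treats prescribed K-mappings, and Section V lists open questions.

## II. Warning Schedules

We use the model of [3]. Jobs $1,\dots,n$ have durations $X_j\ge0$ and are served in order. Customer $j$ arrives at time $R_j$, starts at $S_j$ and finishes at $Y_j$:
$$R_1=S_1=0,\qquad S_j=\max(R_j,Y_{j-1}),\qquad Y_j=S_j+X_j .$$
For $j\ge2$, the waiting time is $W_j=S_j-R_j$ and the idle time is $I_j=S_j-Y_{j-1}$. Given rates $\alpha,\beta>0$ and $\gamma\ge0$ and a closing time $d$, the *cost* of a schedule is
$$\mathbb E\Big[\alpha\sum_jW_j+\beta\sum_jI_j+\gamma(Y_n-d)^+\Big].$$

In a *static* schedule each $R_j$ is a constant. In a *warning schedule* with lead time $T>0$,
$$R_j=S_{K(j)}+\min(X_{K(j)},w_j)+T\qquad(j\ge2).$$
Here $K$ is nondecreasing and $1\le K(j)<j$. We require $w_j\ge0$, except that $w_j\ge-T$ suffices when $K(j)=1$. We call job $K(j)$ the *anchor* of customer $j$. In a *mixed* schedule, each customer has either a constant appointment or a warning.

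The optimal costs of the three classes are $OPT_{static}$, $OPT_{dynamic}$ and $OPT_{mixed}$. Distributions are given as explicit finite lists of values and probabilities. Continuous durations are discussed at the end of Section III.

### A. A Newsvendor Lower Bound

For $j<n$, define
$$f_j(r)=\mathbb E\big[\alpha(X_j-r)^++\beta\min\big(T,(r-X_j)^+\big)\big].$$
This function is continuous, and it is concave between consecutive atoms of $X_j$. It is nonincreasing below the smallest atom and nondecreasing above the largest. Hence some atom $\theta_j$ minimizes it.

**Lemma II.1.** *For independent durations,*
$$OPT_{mixed}\ge\sum_{j<n}f_j(\theta_j)+\gamma\,\mathbb E\Big(\sum_jX_j-d\Big)^+ .$$

*Proof.* If $K(j+1)=j$, then $R_{j+1}-Y_j=\min(T,r-X_j)$ with $r=w_{j+1}+T$. Therefore $\mathbb E[\alpha W_{j+1}+\beta I_{j+1}]=f_j(r)$.

Otherwise $r=R_{j+1}-S_j$ depends only on $X_1,\dots,X_{j-1}$, and $R_{j+1}-Y_j=r-X_j$. Conditionally on $r$, the same expectation is at least $f_j(r)$.

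Sum over $j$, and use $Y_n\ge\sum_jX_j$ for the overtime. □

### B. A Linear Approximation

Put $a_j=\sum_{i<j}\theta_i$. If $a_j<T$, set $K(j)=1$. Otherwise let $K(j)$ be the index $k$ with $a_k\le a_j-T<a_{k+1}$. In both cases set $w_j=a_j-T-a_{K(j)}$. This is a valid warning schedule, computable in polynomial time.

**Theorem 1.** *For independent, finitely supported durations, this schedule has cost at most*
$$\max\Big\{n-1,\ \frac{(n-1)\alpha+\beta+\gamma}{\beta}\Big\}\cdot OPT_{mixed}.$$

*Proof.* Fix an outcome. For $i<n$ let $e_i^+=(X_i-\theta_i)^+$ and $e_i^-=\min(T,(\theta_i-X_i)^+)$. Write $e^\pm=\sum_{i<n}e_i^\pm$.

Suppose $X_i<\theta_i-T$. Every $j>i$ then has $K(j)\ge i$, and those with $K(j)=i$ have $w_j\ge\theta_i-T$. Raising $X_i$ to $\theta_i-T$ therefore shifts $Y_i$ and all times of later customers equally, and changes no waiting or idle time. To bound those times, we may thus assume $X_i=\theta_i+e_i^+-e_i^-$ for all $i<n$.

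For $k=K(j)$ we have $w_j\le\theta_k$, so $w_j-e_k^-\le\min(X_k,w_j)\le w_j$. Induction on $j$ gives
$$a_j-\sum_{i<j}e_i^-\ \le\ R_j\ \le\ S_j\ \le\ a_j+\sum_{i<j}e_i^+ .$$
Each customer therefore waits at most $e^++e^-$. The total idle time is $S_n-(a_n+e^+-e^-)\le e^-$.

With the original durations, it follows that $Y_n\le\sum_jX_j+e^-$. The realized cost is at most
$$(n-1)\alpha e^++\big((n-1)\alpha+\beta+\gamma\big)e^-+\gamma\Big(\sum_jX_j-d\Big)^+ .$$
Since $\mathbb E[\alpha e^++\beta e^-]=\sum_{j<n}f_j(\theta_j)$, Lemma II.1 completes the proof. □

## III. Hardness for Independent Durations

The reduction exploits the term $\min(X_{K(j)},w_j)$. Suppose that a job is occasionally cancelled and that many customers are to be notified partway through it. After a cancellation they are all notified too early, and they all wait. A good schedule must notify them by the start of that job or after its end. This forbids an interval of values for the idle time accumulated over one lead time.

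We first show that constraints of this kind are hard to satisfy, and then realize them with jobs.

### A. A Problem About Registers

**Definition III.1** (Register problem)**.** *An instance consists of positive integers $m,H$ and a list of tests $(t,b,c)$, with $1\le t<m$ and integers $b<c$. A solution assigns a vector $x^g\in[0,H]^m$ to the $g$th test. Each coordinate must be nondecreasing in $g$, and the $g$th test $(t,b,c)$ requires*
$$x^g_{t+1}-x^g_t\notin(b,c).$$

Fix a graph $(V,E)$ with at least one edge and an integer $1\le k\le|V|$. Let $s=|V|+|E|$.

**Lemma III.2.** *In polynomial time one can build a register instance that is solvable if and only if the graph has a vertex cover of size at most $k$. It has $m=2|E|$, $H=3k+2$ and $O(s^2)$ tests, with all endpoints in $[-H-1,H+1]$.*

*Proof.* Let $A=2k+2$, so that $H=A+k$. Edge $i$ owns registers $2i-1$ and $2i$. The list both begins and ends with the tests $(2i-1,-A,A)$ for all $i$.

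At the first test of an edge, one of its registers is at least $A$, and it remains so. At the last test, the other register must then be at most $k$. Between the two blocks of tests we can therefore write
$$x_t=Ah_t+y_t ,$$
where $h_t\in\{0,1\}$ is constant and $y_t\in[0,k]$ is nondecreasing. Also $h_{2i}-h_{2i-1}=\pm1$. Label the endpoints of each edge $+1$ and $-1$, and say that edge $i$ *selects* the endpoint labelled $h_{2i}-h_{2i-1}$.

Let $\sigma\in\{-1,0,1\}$ and $e\in\{0,1\}$. If $h_{t+1}-h_t=\sigma$, then

- the test $(t,\ \sigma A-k-1,\ \sigma A+e)$ says that $y_{t+1}\ge y_t+e$;
- the test $(t,\ \sigma A,\ \sigma A+k+1)$ says that $y_t\ge y_{t+1}$.

If $h_{t+1}-h_t\ne\sigma$, both tests hold automatically, because $x_{t+1}-x_t$ is at distance at least $k+2$ from $\sigma A$. Using all three values of $\sigma$ imposes an inequality unconditionally.

Between the two blocks, insert the following round for each vertex $u$.

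1) For $t=1,\dots,m-1$, impose $y_{t+1}\ge y_t$.
2) For each edge $i$ incident to $u$, impose $y_{2i}\ge y_{2i-1}+1$ conditionally on $i$ selecting $u$.
3) For $t=m-1,\dots,1$, impose $y_t\ge y_{t+1}$.

If some edge selects $u$, this round raises $y_1$ by at least one. In any solution, the selected vertices thus form a cover of size at most $k$.

Conversely, given such a cover, let each edge select an endpoint in it, and start with $y=0$. In the round of a selected vertex, raise all even registers by one after step 1 and all odd registers by one after step 2. Change nothing in the other rounds. All tests hold and $y$ stays in $[0,k]^m$. □

### B. The Scheduling Instance

Let $M=2^\kappa$ with $\kappa\ge2$, and let $1\le\Delta\le M$ be an integer. Both are chosen later. From the instance of Lemma III.2, form a new list of tests $(t_g,b_g,c_g)$, $g=1,\dots,Q$, in three consecutive groups.

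1) **Opening tests:** $(t,-1,H)$ for $t=1,\dots,m-1$.
2) **Core tests:** $(t,b+H,c+H)$ for each register test $(t,b,c)$, in order.
3) **Guards:** for each level $i=0,\dots,\kappa$, the tests $(t,H,H+\lambda_i)$ for $t=m+i-1,m+i-2,\dots,-i$, where $\lambda_i=2^{i+4}H$.

We have $m+2\kappa+1\le Q=O(s^2+\kappa^2)$. Define
$$\ell_g=c_g-b_g,\qquad L=32MQH,\qquad T=10L(Q+1).$$
Then $1\le\ell_g\le L$ and $|b_g|\le L$.

The jobs are laid out along the *work axis* $[0,(m+2\kappa+2)T]$. For each *row* $t\in\{-\kappa,\dots,m+\kappa\}$ and each $g$, mark the point
$$z(t,g)=(t+\kappa+1)T+10Lg .$$
These points increase in the lexicographic order of $(t,g)$ and are at least $10L$ apart. For each test $g$, write $z=z(t_g,g)$ and cut the axis at
$$z-3L,\qquad z,\qquad z+\ell_g,\qquad z+T-6L,\qquad z+T-b_g. \tag{1}$$
Modulo $T$, these cuts lie in $[10Lg-6L,\,10Lg+L]$. No cut of another test lies in $(10Lg-9L,\,10Lg+4L)$ modulo $T$.

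The pieces become jobs, served from left to right, with the following additions.

- The piece $[z,z+\ell_g]$ is the *fragile job* of test $g$. It is cancelled, and has duration $0$, with probability $1/(4Q\ell_g)$. Otherwise its duration is $\ell_g$.
- Every other piece is a *firm job*, whose duration always equals its length.
- At each of the last two cuts in (1), insert a *crowd* of $M$ jobs of duration $0$.
- Before all of these, insert job 1. Its duration is $\Delta$ with probability $1/(4\Delta)$, and $0$ otherwise.

All durations are independent. For $j\ge2$, let $u_j$ be the point of the axis at which job $j$ begins. Set $d=(m+2\kappa+2)T+2L$.

There are $n=2QM+5Q+2$ jobs, so $M\le n\le4QM$. Each vertex contributes a round of tests, so $H=O(Q)$. Hence $T$, $d$, the durations and the denominators of the probabilities are integers bounded by a polynomial in $n$.

### C. From a Solution to a Schedule

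**Lemma III.3.** *If the register instance is solvable, then $OPT_{dynamic}\le2QH\max(\alpha,\beta)$.*

*Proof.* Extend the solution to all rows and all $Q$ tests. At opening tests put $x_t^g=0$, and at guards put $x_t^g=H$. At core tests use the solution in rows $1,\dots,m$ and zero in the other rows. Let
$$D(t,g)=(t+\kappa)H+x_t^g .$$
Then $D$ is lexicographically nondecreasing, takes values in $[0,QH]$, and satisfies
$$D(t_g+1,g)-D(t_g,g)\notin(b_g,c_g)\quad\text{for all }g. \tag{2}$$

We use $D$ to plan the accumulated idle time. Let $J$ be the right-continuous step function on the work axis that starts at $0$ and changes only at the first and fourth cuts in (1). There it takes the values $D(t_g,g)$ and $D(t_g+1,g)$, respectively. It is nondecreasing and at most $QH\le L$. Put $\tau_j=u_j+J(u_j)$.

We claim that for each $j\ge3$ there is a firm job $i$ with
$$\tau_j-T\in[\tau_i,\ \tau_i+X_i]. \tag{3}$$
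The point $u=u_j$ is one of the cuts (1) of some test $g$. Define
$$u^*=u-T+J(u)-J(u-T)\ \in\ [u-T,\ u-T+L].$$
It suffices to find a firm job $i$ whose closed piece contains $u^*$ and which has $J(u_i)=J(u-T)$.

**Case 1:** $u$ is one of the first four cuts. The interval $[u-T,u-T+L]$ lies in $[z-T-3L,z-T+2L]$ or equals $[z-6L,z-5L]$, so it contains no cut. It therefore lies inside one piece of length greater than $L$. That piece is firm and has the required properties.

**Case 2:** $u=z+T-b_g$. We have $J(u)=D(t_g+1,g)$, and $J=D(t_g,g)$ throughout $[z-3L,z+4L)$. By (2), $u^*$ lies in $[z-L,z]$ or in $[z+\ell_g,z+2L]$. One of the two firm neighbors of the fragile job has the required properties.

For $j\ge3$, let $K(j)$ be the first firm job satisfying (3), and set $w_j=\tau_j-T-\tau_{K(j)}$. Since $\tau_j$ is nondecreasing and $T>0$, the map $K$ is nondecreasing and $K(j)<j$. Set $K(2)=1$ and $w_2=-T$.

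Then $S_2=X_1=X_1+\tau_2$. All later anchors are firm, and no job exceeds the length of its piece. By induction, $R_j=S_j=X_1+\tau_j$ for all $j\ge3$ in every outcome.

Only customer 2 ever waits, for an expected time of $1/4$. The expected idle time is at most $QH+\sum_g\ell_g/(4Q\ell_g)=QH+1/4$. There is no overtime. □

### D. From a Schedule to a Solution

Set
$$Z=\frac{M}{512Q^2H},\qquad \delta=\frac{8QZ}{M}=\frac1{64QH}.$$
Call a warning schedule *cheap* if $\mathbb E\sum_j(W_j+I_j)\le Z$. When $\Delta=M$, we apply this term to mixed schedules as well. Fix a cheap schedule for the rest of this subsection.

We use three kinds of outcomes.

- In the *base outcome* $\omega_0$, we have $X_1=0$ and nothing is cancelled. Its probability is at least $1/2$.
- The outcome $\omega_g$ differs from $\omega_0$ only in that the fragile job of test $g$ is cancelled. Its probability is at least $1/(8Q\ell_g)$.
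- The outcome $\omega_*$ differs from $\omega_0$ only in that $X_1=\Delta$. Its probability is at least $1/(8\Delta)$.

The total idle time in $\omega_0$ is at most $2Z$. Each crowd has a member with expected waiting time at most $Z/M$, whom we call its *witness*. A witness waits at most $\delta$ in $\omega_0$, at most $\delta\ell_g$ in $\omega_g$, and at most $\delta\Delta$ in $\omega_*$.

Every witness has a warning. Indeed, suppose that $\Delta=M$ and that witness $j$ has a constant appointment. The base outcome gives $R_j\le u_j+2Z$. In $\omega_*$ this customer would then wait at least $M-2Z>\delta M$.

For a test $g$, let $v$ be its fragile job and $f$ the firm job between its two crowds. In the base outcome, let $\Gamma_g^-$ be the idle time between the start of $v$ and the end of $f$. Let $\Gamma_g^+$ be the idle time between the start of $v$ and the end of the second crowd.

**Lemma III.4.** *For every test $g$, either $\Gamma_g^-\le b_g+2\delta\ell_g$ or $\Gamma_g^+\ge c_g$.*

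*Proof.* We drop the subscript $g$. Unprimed times refer to $\omega_0$ and primed times to $\omega_g$. By construction,
$$Y_f=S_v+T-b+\Gamma^-,$$
and the second crowd ends at $S_v+T-b+\Gamma^+$. Let $i_0$ and $j$ be the witnesses of the first and second crowds.

**Case 1:** $R_j-T\ge Y_v$. The second crowd ends no earlier than $S_v+\ell+T$, so $\Gamma^+\ge b+\ell=c$.

**Case 2:** $R_j-T\le S_v$. Then $Y_f\le S_j\le S_v+T+\delta$, so $\Gamma^-\le b+\delta$.

**Case 3:** $S_v<R_j-T<Y_v$. Only job $v$ can produce this notification time, so $K(j)=v$. Cancelling $v$ does not change its start time. Hence $R_j'=S_v+T$, and
$$Y_f'\le S_j'\le S_v+T+\delta\ell. \tag{4}$$

Consider a customer $i$ with $i_0\le i\le f$. If $i$ had an anchor $K(i)\ge v$, then $R_i'\ge S_v+T$. This would give $Y_f'\ge S_v+T+X_f$, contradicting (4) because $X_f=6L-b\ge5L$. So $i$ has either an anchor before $v$ or a constant appointment. In both cases $R_i'=R_i$.

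Crowd members have duration zero and $S_{i_0}\le R_{i_0}+\delta$. Therefore
$$Y_f\le\delta+\max_{i_0\le i\le f}R_i+X_f\le\delta+Y_f' .$$
Together with (4), this gives $\Gamma^-\le b+\delta+\delta\ell\le b+2\delta\ell$. □

Call a test *low* if the first alternative holds, and *high* otherwise. A schedule could try to escape every test by inserting idle time. The guards prevent this: a high guard forces a high guard at the next level, until the required idle time is unaffordable.

**Lemma III.5.** *Every guard is low.*

*Proof.* We use downward induction on the level. At level $\kappa$ we have $\Gamma^+\le2Z<\lambda_\kappa$, so Lemma III.4 shows that the guard is low. Note that a low guard of level $i$ satisfies
$$\Gamma^-\le H+2\delta\lambda_i\le\lambda_i/8 .$$

Locate each idle period of $\omega_0$ on the work axis by the amount of work completed before it. For a guard $g$ in row $t$, the quantity $\Gamma_g^-$ counts all idle periods in the open window $(z(t,g),\,z(t+1,g)-H)$. The quantity $\Gamma_g^+$ counts only idle periods in the closure of that window.

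Suppose that all guards of level $i+1$ are low, and let $g$ be a guard of level $i$ in row $t$. Level $i+1$ has guards in rows $t-1,t,t+1$, with indices of the form $g'+1,g',g'-1$. Their consecutive windows overlap because $10L>H$. The union of the three windows contains $[z(t,g),z(t+1,g)]$. Thus
$$\Gamma_g^+\le3\lambda_{i+1}/8<\lambda_i<c_g ,$$
and $g$ is low by Lemma III.4. □

**Lemma III.6.** *From a cheap schedule, a solution of the register instance can be computed in polynomial time.*

*Proof.* Run the schedule on $\omega_0$ and label each test low or high. Let $Q_0$ be the index of the last guard of level $0$. Tests $g\le Q_0$ have $0\le t_g<m$ and $\ell_g\le16H$, so $2\delta\ell_g\le1/(2Q)$. In particular, the opening tests are high, since they have $b_g=-1$ and $\Gamma_g^-\ge0$.

Consider the following system in unknowns $D(t,g)$, for $0\le t\le m$ and $1\le g\le Q_0$:
$$\begin{aligned}
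&D\text{ is lexicographically nondecreasing},\\
&D(t_g+1,g)-D(t_g,g)\ge c_g&&\text{if $g$ is high},\\
&D(t_g+1,g)-D(t_g,g)\le b_g&&\text{if $g$ is low}.
\end{aligned}\tag{5}$$

We first exhibit an approximate solution. Let $D(t,g)$ be the idle time accumulated in $\omega_0$ up to the following moment:

- if $t=t_g$, the start of the fragile job of $g$;
- if $t=t_g+1$, the end of job $f$ when $g$ is low, and the end of the second crowd when $g$ is high;
- otherwise, the moment at which the completed work reaches $z(t,g)$.

At each such moment the completed work is within $L$ of $z(t,g)$, so the first condition holds. By Lemma III.4 the second condition holds, and each inequality in the third fails by at most $1/(2Q)$.

System (5) consists of difference constraints with integer constants. Summing the approximate inequalities around a simple cycle of its constraint graph shows that the cycle has weight at least $-1/2$. The weight is an integer, so it is nonnegative. A system of difference constraints without a negative cycle has a solution, which a shortest-path computation finds [4].

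Take an exact solution $D$ and set
$$x_t^g=D(t,g)-D(1,1)-(t-1)H .$$
These values are nondecreasing in $g$, and $x_1^1=0$.

The opening tests impose $x_{t+1}\ge x_t$ for $t=1,\dots,m-1$ in that order. Hence $x_1,\dots,x_m\ge0$ at every core test.

By Lemma III.5, the guards of level $0$ impose $x_{t+1}\le x_t$ for $t=m-1,\dots,0$ in that order. Hence at every core test each register is at most
$$x_0^{Q_0}=D(0,Q_0)-D(1,1)+H\le H .$$

Finally, $x^g_{t+1}-x^g_t=D(t+1,g)-D(t,g)-H$, so the core constraints in (5) imply the register tests. □

### E. The Lower Bounds

We use two standard facts. Vertex cover is NP-complete [6]. Under ETH, it has no algorithm running in time $2^{o(|V|+|E|)}$, by the sparsification lemma of [5] and the usual linear-size reduction from 3-SAT.

**Theorem 2.** *Fix $\alpha,\beta>0$, $\gamma\ge0$ and $0<\varepsilon<1$. Consider instances with independent durations, each taking at most one nonzero value, and with all numerical data polynomially bounded in $n$. Suppose that a polynomial-time algorithm always returns a warning schedule, or even a mixed schedule, of cost at most $r(n)\cdot OPT_{dynamic}$.*

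*(a) If $r(n)=n^{1-\varepsilon}$, then P = NP.*

*(b) If $r(n)\le n/\log_2^{11}n$ for all large $n$, then ETH fails.*

*Proof.* Given a vertex cover instance, build the scheduling instance with $\Delta=M$ and run the algorithm. Apply the procedure of Lemma III.6 to its output, and accept if this produces a valid register solution. By Lemma III.2, we accept only if a cover of size at most $k$ exists.

Suppose that such a cover exists, and let $\chi=\max(\alpha,\beta)/\min(\alpha,\beta)$. By Lemma III.3, the output satisfies
$$\mathbb E\sum_j(W_j+I_j)\le2\chi QH\,r(n).$$
Since $n\le4QM$, the output is cheap, and we accept, whenever
$$\frac n{r(n)}\ \ge\ 4096\,\chi\,Q^4H^2 . \tag{6}$$
The right side of (6) is $O((s+\kappa)^{10})$.

For (a), take $\kappa=\lceil(11/\varepsilon)\log_2s\rceil$. The instance has polynomial size and $n^\varepsilon\ge s^{11}$, so (6) holds for large $s$.

For (b), take $\kappa=\lceil s^{19/20}\rceil$. The whole computation takes time $2^{o(s)}$ and $\log_2^{11}n\ge s^{10.45}$, so (6) again holds for large $s$. □

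Changing $\Delta$ moves the static optimum while preserving both bounds on the dynamic optimum.

**Lemma III.7.** $\ \min(\alpha,\beta)\,\Delta/16\le OPT_{static}\le2\beta\Delta$.

*Proof.* The appointments $u_j+\Delta$, for $j\ge2$, cause no waiting and no overtime. Their expected idle time is at most $\Delta+1/4$.

For the lower bound, take any static schedule and any crowd, located at $u$. If some member has an appointment at $u+\Delta/2$ or later, the idle time in $\omega_0$ is at least $\Delta/2$. The expected idle time is then at least $\Delta/4$. Otherwise all $M$ members wait at least $\Delta/2$ in $\omega_*$, and the expected total waiting time is at least $M/16\ge\Delta/16$. □

**Theorem 3.** *Fix $\alpha,\beta>0$, $\gamma\ge0$ and $0<\varepsilon<1/2$. On the class of instances in Theorem 2, it is NP-hard to distinguish*
$$OPT_{static}\ge n^{1/2-\varepsilon}\,OPT_{dynamic}\qquad\text{from}\qquad OPT_{dynamic}\ge n^{1/2-\varepsilon}\,OPT_{static}.$$

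*Proof.* Let $\kappa$ be the least even integer that is at least $(11/\varepsilon)\log_2s$, and take $\Delta=\sqrt M$. By Lemma III.7, $OPT_{static}=\Theta(\sqrt M)$.

If a cover of size at most $k$ exists, then $OPT_{dynamic}=O(QH)$. If none exists, no warning schedule is cheap, so $OPT_{dynamic}=\Omega(M/(Q^2H))$. In each case the relevant ratio is at least a constant times
$$\frac{\sqrt M}{Q^2H}\ \ge\ \frac{\sqrt n}{2Q^{5/2}H}.$$
Since $Q^{5/2}H=O(s^6)$ and $n^\varepsilon\ge s^{11}$, the ratio exceeds $n^{1/2-\varepsilon}$ for large $s$. □

The model of [3] is stated for continuous durations. To obtain these, add an independent uniform variable on $[0,n^{-3}]$ to every duration. By induction, $R_j$, $S_j$ and $Y_j$ change by at most $jn^{-3}$ under any mixed schedule. Every cost thus changes by $O(1/n)$, which the margins in the two proofs absorb. Theorems 2 and 3 therefore also hold for independent, almost surely positive durations with piecewise constant densities.

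## IV. Hardness for a Prescribed K-mapping

The algorithm FK-NT-SGD of [3] holds the K-mapping fixed and optimizes only the warning times. The static convergence theorem of [3] allows any joint distribution of durations. At that level of generality, this restricted dynamic problem is already hard.

**Theorem 4.** *Fix $\alpha,\beta>0$, $\gamma\ge0$ and $0<\varepsilon<1$. Let the input include a K-mapping and a list of equally likely duration vectors. Unless P = NP, no polynomial-time algorithm finds warning times whose cost is within a factor $n^{1-\varepsilon}$ of the best cost for that K-mapping.*

*Proof.* Take a vertex cover instance with $V=\{1,\dots,\nu\}$ and $1\le k\le\nu$. There are $|E|+1$ outcomes, each described by a vector $\xi$ and bounds $l\le h$.

- The outcome for an edge $\{u,v\}$ has $\xi_u=\xi_v=4$, all other entries zero, and $(l,h)=(4,8)$.
- The last outcome has $\xi_u=1$ for all $u$, and $(l,h)=(0,k)$.

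Set $\xi_{\nu+1}=0$, $T=2\nu+16$ and $d=(\nu+5)T$. The jobs are as follows, in order of service.

| Job | Duration | Anchor |
|---|---|---|
| $1$ | $0$ | none |
| $2$ | $0$ | $1$ |
| $A_1,\ P_0,\ B_1$ | $\xi_1,\ T/2-\xi_1,\ 0$ | $2$ |
| $A_u,\ B_u$ for $u=2,\dots,\nu+1$ | $\xi_u,\ 0$ | $A_{u-1},\ B_{u-1}$ |
| $A_{\nu+2},\ P_1$ | $0,\ T/2-h$ | $A_{\nu+1}$ |
| first crowd of $M$ jobs | $0$ | $B_{\nu+1}$ |
| $P_2$ | $T/2+l$ | $B_{\nu+1}$ |
| second crowd of $M$ jobs | $0$ | $A_{\nu+2}$ |

This K-mapping is nondecreasing. The warning time of job 2 determines $S_2\in[0,T]$. The only other warning times that have any effect are those of $A_2,\dots,A_{\nu+1}$. Call them $y_1,\dots,y_\nu\ge0$, and let $F=\sum_{u\le\nu}\min(\xi_u,y_u)$.

Since $\sum_u\xi_u\le T/2$, induction gives
$$S_{A_u}=S_2+uT+\sum_{v<u}\min(\xi_v,y_v),\qquad S_{B_u}=S_2+uT+T/2$$
for $u\le\nu+1$.

Put $\tau=S_2+(\nu+2)T$. Jobs $A_{\nu+2}$ and $P_1$ start at $\tau+F$. The first crowd arrives at $\tau+T/2$, so each of its members waits $(F-h)^+$. Job $P_2$ ends at $\tau+T+l+(F-h)^+$. The second crowd arrives at $\tau+T+F$, so each of its members waits $(l-F)^+$.

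Given a cover of size at most $k$, set $y_u=4$ on the cover and $y_u=0$ elsewhere. Then $l\le F\le h$ in every outcome. No crowd waits, there is no overtime, and the cost is $O(\nu^2)$.

Conversely, given any warning times, let $U=\{u:y_u\ge1\}$. If $U$ misses an edge, then $F<2$ in that edge's outcome. If $|U|>k$, then $F\ge k+1$ in the last outcome. In either case the cost is at least $\alpha M/(|E|+1)$.

Take $M=\lceil s^{4/\varepsilon}\rceil$, so that $n=2M+O(\nu)$. For large $s$, if a cover of size at most $k$ exists, then any $n^{1-\varepsilon}$-approximate solution costs less than $\alpha M/(|E|+1)$. Its set $U$ is therefore such a cover. □

## V. Conclusion

For independent, finitely supported durations and fixed positive waiting and idle rates, the best polynomial-time approximation ratio for warning schedules is $n$ up to polylogarithmic factors, assuming ETH. No efficient replacement for the search over K-mappings in [3] can therefore have a worst-case guarantee much better than that of the rule in Theorem 1. With unrestricted lead times, even deciding whether warnings improve on static appointments is NP-hard.

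Two questions remain. Our instances use jobs of very different lengths, and we do not know the approximability when all durations lie within a constant factor of one another. We also do not know whether Theorem 4 holds for independent durations.
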